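\documentclass[amsmath,amssymb,aps,pre,notitlepage]{revtex4-1}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Jump Processes with Limited Controls: When Fixed Set Points Are Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a bounded 1D storage that drains at a nondecreasing rate, is refilled by a stationary Poisson forcing, and is kept above a floor by upward control jumps. The aim is to minimize a stress that decreases with the storage. We prove that every nonanticipating protocol is matched or beaten by the deterministic pair of set points with the same frequency and input, for every such forcing, if and only if the storage and its loss rate are both convex functions of the stress. The optimal pair is then the same for all these stress functions. Under the same condition, fixed nominal set points remain optimal when the interventions suffer bounded log-concave errors. For long seasons, we also find the limit of the smallest probability of failure that any protocol can achieve within given budgets, and one protocol that attains it. This last result assumes interior set points, positive mean stress, and forcing jumps that can be arbitrarily small. The theory is applied to irrigation with limited water and a limited number of applications.
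\end{abstract}

\maketitle

\section{Introduction}

A system that drifts toward harmful states is often managed by occasional resets. Irrigation is the standard example in which the natural forcing also consists of jumps. Vico and Porporato solved the stochastic water balance for a rule with two set points, and used it to compare water requirements and yield risk \cite{vico}. Bartlett, Porporato and Rondoni \cite{bpr} let the set points be random and wrote the steady state in terms of their distributions. They took deterministic control as the ideal, and pointed to the problem of finding a control that allows for its own noise while limiting both water use and crop failure. These works evaluate prescribed families of rules. They do not say whether a protocol with memory or deliberate randomness could do better, or how small the risk can be made.

Inventory theory gives a partial answer. When all effects are priced and added into one cost, two-threshold rules are optimal in many models \cite{scarf}. These include general diffusions \cite{hsz}, diffusions with random supplies \cite{hsz2}, and L\'evy processes \cite{cs}. The thresholds depend on the cost function. A manager who instead has two budgets, one for water and one for interventions, faces a constrained problem, and optimal policies for such problems generally randomize \cite{altman}. Nonlinear losses add a further difficulty, because convexity of the cost no longer passes through the dynamics by convolution, as it does for L\'evy processes.

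Here we determine exactly when randomness and memory are useless for the mean stress, for a bounded storage with nondecreasing losses and stationary Poisson forcing. The criterion is a double convexity condition that does not involve the forcing (Theorem 1). When it holds, one pair of set points is optimal for a whole class of stress functions at once. This is a steady-state counterpart of the dominance of sharp restart in first-passage problems \cite{pal}. Under the same condition, fixed nominal set points are also optimal for an operator with bounded log-concave errors. With three nondegeneracy assumptions, we then obtain the minimal probability of failure in the limit of a long season (Theorem 2), and we apply both results to soil moisture.

Several of the tools are known. The Volterra equation below is of the type used in storage theory \cite{hr}, and our verification identity is the jump analogue of the one in \cite{hsz}. The Gaussian lower bound follows the martingale method developed by Mandl for finite chains without budgets \cite{mandl}. The idea of revising a plan once comes from revenue management \cite{rw}. The main new step is Lemma 1, which identifies the convexity that survives nonlinear losses and an arbitrary jump law.

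\section{Theory}

\subsection{Dynamics and Control Protocols}

The storage $y\in[0,L]$ obeys
\begin{equation}
\frac{dy}{dt}=-r(y)+\varphi(t)+\check\varphi(t).
\end{equation}
The uncontrolled forcing $\varphi$ consists of storms, which arrive as a Poisson process of rate $\lambda>0$ and take $y$ to $\min(y+z,L)$. The depths $z>0$ are independent, with an arbitrary common tail $\bar F(x)=\PP(z>x)$. The loss rate $r$ is positive and nondecreasing. The stress $\zeta$ satisfies $\zeta'<0$ on $(0,y^*)$ and $\zeta=0$ on $[y^*,L]$, for some $0<y^*\le L$. Both $r$ and $\zeta$ are continuous and piecewise $C^1$. Primes on functions denote left derivatives.

The control $\check\varphi$ is produced by orders placed at times $\tau_1<\tau_2<\cdots$. The $i$th order is placed at the current level $s_i$ and names a target $S_i\ge s_i$. It is executed when the storage first reaches the antecedent state $y_i^-$, and it produces the posterior state $y_i^+$, where
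\begin{equation}
y_i^-=s_i-\xi_i^-,\qquad y_i^+=S_i+\xi_i^+ .
\end{equation}
The pairs of errors $(\xi_i^-,\xi_i^+)$ are independent and identically distributed, and independent of the storms. Each of $\xi^-$ and $\xi^+$ either has a log-concave density with support $[0,\epsilon^\mp]$, or vanishes, in which case $\epsilon^\mp=0$. We assume $\epsilon^-+\epsilon^+<L$ and $y(0)\ge\epsilon^-$. Orders must lie in
\begin{equation}
\A=\{(s,S):\ \epsilon^-\le s\le S\le L-\epsilon^+\},
\end{equation}
and no order is placed while another is pending.

A \emph{protocol} is any way of placing orders on the basis of past storms, past errors and independent random numbers. It must keep $y\ge0$ and have $\E N_T<\infty$, where $N_T$ counts the orders in $[0,T]$. For a \emph{perfect operator}, $\xi^\pm=0$, a protocol is thus an arbitrary nonanticipating sequence of upward jumps meeting these two requirements. The total input and the accumulated stress are
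\begin{equation}
V_T=\sum_{i\le N_T}(y_i^+-y_i^-),\qquad D_T=\int_0^T\zeta(y(t))\,dt .
\end{equation}
The long-run frequency and input are the limits of $\E N_T/T$ and $\E V_T/T$, when they exist. The mean stress is $\langle\zeta\rangle=\liminf \E D_T/T$.

The \emph{fixed rule} $(s,S)\in\A$ places an order with target $S$ whenever $y\le s$ and no order is pending. For a perfect operator we require $s<S$, and this rule is the deterministic control.

\subsection{Balance between Antecedent and Posterior States}

For bounded $f$, let $Gf$ be the bounded solution of
\begin{equation}
r(y)\,Gf(y)=f(y)+\lambda\int_y^L\bar F(x-y)\,Gf(x)\,dx ,
\label{eq:G}
\end{equation}
extended by zero for $y>L$. The Neumann series shows that it exists, is unique, is nonnegative if $f$ is, and is continuous on $[0,L]$ if $f$ is. We write
\begin{equation}
h=G1,\qquad g=G\zeta .
\end{equation}
Physically, $h\,dy$ is the mean time taken by the uncontrolled storage to descend from $y+dy$ to $y$, and $g\,dy$ is the mean stress accumulated meanwhile.

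For continuous $f$, Eq.~(\ref{eq:G}) says that the uncontrolled generator maps a primitive of $Gf$ to $-f$. The change of variables formula therefore gives, for every protocol,
\begin{equation}
\int_0^Tf(y(t))\,dt=\sum_{i\le N_T}\int_{y_i^-}^{y_i^+}Gf\,dx+M_T^f+O(1).
\label{eq:balance}
\end{equation}
Here $M^f$ is the martingale obtained by compensating the storm increments $\int_y^{y+z}Gf\,dx$. The remainder contains $\int_{y(T)}^{y(0)}Gf\,dx$ and at most one pending order, so it is bounded independently of $T$ and of the protocol.

If a protocol has frequency $\Lambda$ and limiting antecedent and posterior distribution functions $P^-$ and $P^+$, then
\begin{equation}
\langle f\rangle=\Lambda\int_0^L(P^--P^+)\,Gf\,dy .
\end{equation}
This determines the steady state for any law of the depths. We shall use the notation
\begin{equation}
[u]_{s,S}=\E\int_{s-\xi^-}^{S+\xi^+}u\,dx .
\end{equation}
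By Eq.~(\ref{eq:balance}), the fixed rule $(s,S)$ has frequency, input and mean stress
\begin{equation}
\Lambda=\frac{1}{[h]_{s,S}},\qquad v=\frac{[1]_{s,S}}{[h]_{s,S}},\qquad
\bar\zeta=\frac{[g]_{s,S}}{[h]_{s,S}} .
\label{eq:rates}
\end{equation}

\subsection{Optimal Steady State}

The deciding condition is
\begin{equation}
\frac{1}{|\zeta'|}\quad\text{and}\quad\frac{r'}{|\zeta'|}\quad\text{are nondecreasing on }(0,y^*).
\tag{C}
\end{equation}
Equivalently, $y$ and $r$ are both convex functions of $\zeta$ in the stress range. Each further unit of relief then requires at least as much extra storage, and at least as much extra loss, as the previous one.

\medskip\noindent\textbf{Theorem 1.}
{\it (a) Any protocol with finite long-run frequency and input shares these two rates with exactly one fixed rule. This rule does not depend on $\zeta$.

(b) Assume} (C), {\it and take any storm rate, depth law and errors as above. Let a fixed rule have the rates (\ref{eq:rates}). Then every protocol with long-run frequency at most $\Lambda$ and input at most $v$ has $\langle\zeta\rangle\ge\bar\zeta$. Moreover, there is a constant $C$ such that, for every $T$ and every protocol,
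\begin{equation}
\E N_T\le\Lambda T\ \text{ and }\ \E V_T\le vT\quad\Longrightarrow\quad \E D_T\ge\bar\zeta T-C .
\end{equation}

(c) Assume that} (C) {\it fails and that the operator is perfect. Then, for some storm rate and some exponential depth law, a lottery between two fixed rules has strictly smaller mean stress than every fixed rule that uses no more input, whatever its frequency.}
\medskip

Parts (a) and (c) are proved in Appendix \ref{app:B}. Part (b) rests on two lemmas, proved in Appendices \ref{app:A} and \ref{app:B}. We say that \emph{storms can be small} if $\PP(z<\delta)>0$ for every $\delta>0$. This holds for exponential and gamma depths.

\medskip\noindent\textbf{Lemma 1.}
{\it The function $h$ decreases strictly on $[0,L]$. The function $g$ decreases strictly on $[0,y^*]$ and vanishes afterward. Under} (C), {\it $g$ is a convex function of $h$, and the convexity is strict over the stress range if storms can be small. Conversely, if $g$ is convex in $h$ for every $\lambda$ and every exponential depth law, then} (C) {\it holds.}
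\medskip

Given a fixed rule $(s,S)$, define $a$ and $c$ by
\begin{equation}
w=g+a-c\,h,\qquad \E\,w(s-\xi^-)=\E\,w(S+\xi^+)=0 .
\label{eq:w}
\end{equation}
These linear equations have a unique solution because $h$ decreases strictly. Put
\begin{equation}
K=-[w]_{s,S},\qquad \rho(s',S')=K+[w]_{s',S'} .
\end{equation}

\noindent\textbf{Lemma 2.}
{\it Under} (C), {\it the constants $a,c,K$ are nonnegative and $\rho\ge0$ on $\A$. If also $\bar\zeta>0$ and storms can be small, then $a,c>0$ and $w$ has exactly two zeros. If, in addition, $(s,S)$ is interior to $\A$, it is the only zero of $\rho$.}
\medskip

Now apply Eq.~(\ref{eq:balance}) to $f=\zeta-c$, for which $Gf=w-a$ on $[0,L]$. The definition of $K$ and Eq.~(\ref{eq:rates}) give $c=\bar\zeta+av+K\Lambda$. Hence every protocol satisfies
\begin{equation}
(D_T-\bar\zeta T)+a(V_T-vT)+K(N_T-\Lambda T)=R_T+M_T+O(1),
\label{eq:key}
\end{equation}
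where
\begin{equation}
R_T=\sum_{i\le N_T}\rho(s_i,S_i)\ge0,\qquad
M_T=M_T^{\zeta-c}+\sum_{i\le N_T}\Big(\int_{y_i^-}^{y_i^+}w\,dx-[w]_{s_i,S_i}\Big).
\end{equation}
Each pair of errors is independent of the storms and of everything that determines its order. The last sum is therefore a martingale orthogonal to $M^{\zeta-c}$, in the filtration that reveals the errors as each order is placed. Taking expectations in Eq.~(\ref{eq:key}) and using $a,K\ge0$ proves Theorem 1(b). \hfill$\square$

\subsection{Minimal Risk over a Long Season}

We now require the budgets to hold in each season rather than on average. Fix a rule $(s,S)$ with the rates (\ref{eq:rates}), and define
\begin{equation}
\Gamma(y)=\lambda\,\E\Big(\int_y^{y+z}(g-ch)\,dx\Big)^2,\qquad
\nu(s',S')=\mathrm{Var}\int_{s'-\xi^-}^{S'+\xi^+}w\,dx ,
\end{equation}
\begin{equation}
\sigma^2=\Lambda\big([G\Gamma]_{s,S}+\nu(s,S)\big).
\label{eq:sigma}
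\end{equation}
The first term is the contribution of the storms and the second that of the errors. For $q\in\mathbb R$, a season \emph{fails} if
\begin{equation}
N_T>\Lambda T,\quad\text{or}\quad V_T>vT,\quad\text{or}\quad D_T>\bar\zeta T+q\sigma\sqrt T .
\end{equation}

The \emph{revised rule} follows $(s,S)$ until time $T-\ell$, where $\ell=T^{2/3}$. It then switches to the fixed rule with the rates
\begin{equation}
\Lambda'=\frac{\Lambda T-N_{T-\ell}-T^{2/5}}{\ell},\qquad
v'=\frac{vT-V_{T-\ell}-T^{2/5}}{\ell},
\label{eq:revise}
\end{equation}
provided that such a rule exists within distance $T^{-1/8}$ of $(s,S)$. Otherwise it makes no change. In words, it spreads the remaining resources, less a small margin, over the remaining time.

\medskip\noindent\textbf{Theorem 2.}
{\it Assume} (C). {\it Suppose that storms can be small, that $(s,S)$ is interior to $\A$, and that $\bar\zeta>0$. Then $\sigma>0$ and, for every $q$,
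\begin{equation}
\lim_{T\to\infty}\ \inf_{\rm protocols}\PP({\rm failure})=\frac1{\sqrt{2\pi}}\int_q^\infty e^{-x^2/2}\,dx .
\label{eq:risk}
\end{equation}
The failure probability of the revised rule tends to the same limit. This rule depends neither on $q$ nor on $\zeta$.}
\medskip

The proof is in Appendix \ref{app:C}. The protocols in the infimum may be tailored to $T$, $q$ and $\zeta$, but such tailoring gains nothing in the limit. In particular, the minimal risk tends to zero if the tolerated stress per unit time exceeds $\bar\zeta$, and to one if it is below $\bar\zeta$.

\section{Application: Irrigation with Limited Resources}

\subsection{Soil Moisture and Plant Water Stress}

In Ref.~\cite{bpr} the relative soil moisture $\chi$ has drift $-E_0(1+k)\chi/(\chi+k)$, with $E_0,k>0$. Its jumps have the Stratonovich amplitude $b(\chi)=1-\beta\chi$, where we take $0\le\beta<1$, and the stress is $(1-\chi/\chi^*)^\phi$ for $\chi<\chi^*$. Given a floor $0<\chi_{\min}<\chi^*$, set
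\begin{equation}
y=\int_{\chi_{\min}}^{\chi}\frac{dx}{b(x)},\qquad r=\frac{E_0(1+k)\chi}{(\chi+k)(1-\beta\chi)} .
\end{equation}
Rain and irrigation are additive in $y$, and $V_T$ is the applied water, including runoff, in units of the soil storage capacity.

For $\phi\ge1$ the first half of (C) always holds. Since $dr/d\chi$ is proportional to $(k+\beta\chi^2)(\chi+k)^{-2}(1-\beta\chi)^{-2}$, the second half reads
\begin{equation}
\frac{\phi-1}{\chi^*-\chi}+\frac{2\beta\chi}{k+\beta\chi^2}+\frac{2\beta}{1-\beta\chi}\ \ge\ \frac{2}{\chi+k},
\qquad \chi_{\min}<\chi<\chi^* .
\label{eq:check}
\end{equation}
A sufficient condition is $(\phi-1)(\chi_{\min}+k)\ge2(\chi^*-\chi_{\min})$.

Consider $\phi=2$ and $\chi_{\min}=0.35$, with stress starting when evapotranspiration is $90\%$ of its potential value, as in \cite{bpr}. For $k=0.5$ one has $\chi^*=0.75$, and for $k=0.12$ one has $\chi^*\simeq0.49$. The sufficient condition holds in both cases. If the floor is lowered to $0.035$, with $\beta=0.25$, then (\ref{eq:check}) fails. By Theorem 1(c), there are then climates in which it pays to irrigate generously in some seasons and minimally in others.

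Condition (C) also holds for the classical model with $b=1$, floor at the wilting point, positive losses that are linear in the stress range, and $\phi\ge1$ \cite{laio}. The leakage law above the stress range is irrelevant, as long as it is nondecreasing.

\subsection{Irrigation}

\subsubsection{Deterministic Control}

Suppose that (C) holds and that some schedule applies a mean dose $v/\Lambda$ at a mean interval $1/\Lambda$. The best possible use of these resources is the rule given by
\begin{equation}
S-s=\frac v\Lambda,\qquad\int_s^Sh\,dy=\frac1\Lambda .
\label{eq:design}
\end{equation}
For exponential depths with mean $1/\gamma$, Eq.~(\ref{eq:G}) has the solution
\begin{equation}
Gf(y)=\frac{f(y)}{r(y)}+\frac{\lambda}{r(y)}\int_y^L\frac{f(x)}{r(x)}
\exp\Big[\int_y^x\Big(\frac{\lambda}{r(x')}-\gamma\Big)dx'\Big]dx .
\end{equation}
The optimal set points, the minimal mean stress and the risk parameter $\sigma$ are thus obtained by quadratures and one monotone equation. The stress response of the crop, which is hard to measure, does not enter Eq.~(\ref{eq:design}).

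\subsubsection{Stochastic Control}

Now take any control whose set points $(y^-,y^+)$ have a limiting distribution, and regard it as a randomized protocol of a perfect operator. Let $(s,S)$ be the deterministic rule with the same finite frequency and input. Under (C), the function $w$ is nonpositive on $[s,S]$ and nonnegative outside. Equation~(\ref{eq:key}) then gives the exact cost of imprecision,
\begin{equation}
\langle\zeta\rangle-\bar\zeta=\Lambda\,\E\int_{[y^-,y^+]\,\triangle\,[s,S]}|w|\,dx ,
\end{equation}
where $\triangle$ is the symmetric difference. If $\bar\zeta>0$ and storms can be small, this is positive whenever the set points are truly random.

Reference \cite{bpr} reports that noise can either raise or lower an effective stress index. There is no conflict, since that index is nonlinear in the stress statistics and the comparison was not made at equal water and frequency. We do not optimize that index here.

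When the noise cannot be removed, Theorems 1 and 2 give the best response to it. Truncated exponential and normal errors in $y$, the two shapes considered in \cite{bpr}, are log-concave. They are covered provided that the antecedent and posterior ranges of an order do not overlap. Under (C), the operator cannot lower the mean stress by correcting for past errors or by varying the nominal set points. The optimal nominal values solve the first two equations in (\ref{eq:rates}).

\section{Conclusions}

For a bounded storage with Poisson forcing, fixed set points minimize the mean stress for all climates and all attainable pairs of frequency and input exactly when condition (C) holds. The optimal rule then does not depend on the stress function, and it keeps its form under bounded log-concave errors. Under the assumptions of Theorem 2, one late revision of the set points makes the rule optimal for the risk of failure as well.

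We have assumed a stationary climate and no weather forecasts. The risk formula is asymptotic and concerns stress fluctuations of order $\sqrt T$. Seasonal parameters and exponentially rare failures are not treated.

\appendix

\section{Convexity of the Marginal Stress}
\label{app:A}

We prove Lemma 1. Let $f$ be continuous and piecewise $C^1$, and let $u=Gf$. The last term of Eq.~(\ref{eq:G}) equals $\lambda\E\int_y^{y+z}u\,dx$, so $u$ is Lipschitz on $[0,L]$. Its extension by zero is left continuous. Left differentiation gives, for $0<y\le L$,
\begin{equation}
r(y)u'(y)=f'(y)-r'(y)u(y)+\lambda\,\E[u(y+z)-u(y)] .
\label{eq:diff}
\end{equation}
In particular $u'$ is bounded and left continuous.

\emph{Monotonicity.} The expectation in Eq.~(\ref{eq:diff}) equals $\int_y^L\bar F(x-y)u'(x)\,dx-u(L)\bar F(L-y)$. Therefore
\begin{equation}
-u'=G\big(-f'+r'u+\lambda u(L)\bar F(L-\cdot)\big).
\end{equation}
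For $f=1$ the argument of $G$ is nonnegative, and it is positive near $L$. Since $\bar F>0$ near zero, Eq.~(\ref{eq:G}) propagates positivity to the left, and $h'<0$ on $(0,L]$. For $f=\zeta$ we have $g=0$ on $[y^*,L]$, and the argument of $G$ is positive on $(0,y^*)$. Hence $g'<0$ there.

\emph{Convexity.} Assume (C). We must show that the nonnegative ratio $g'/h'$ is nonincreasing in $y$. Take a point $y_1$ at which it has a value $c>0$, and set
\[
u=g-ch=G(\zeta-c).
\]
Then $u'\le0$ exactly where $g'/h'\ge c$. By left continuity there is a largest point $m\in[y_1,L]$ with $u'(m)\le0$. It suffices to prove that $u'\le0$ on $(0,m)$.

The function $u$ increases strictly on $[m,L]$, up to $u(L)=-c/r(L)<0$, and it equals zero beyond $L$. Thus
\begin{equation}
\mu_1=-u(m)>0,\qquad\mu_2=\lambda\,\E[u(m+z)-u(m)]>0 .
\end{equation}
Equation~(\ref{eq:diff}) at $m$ gives $\zeta'(m)+\mu_1r'(m)+\mu_2\le0$. Consequently $\zeta'(m)<0$, and $(\mu_1r'+\mu_2)/|\zeta'|\le1$ at $m$. By (C) this quotient is nondecreasing, so
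\begin{equation}
\zeta'(y)+\mu_1r'(y)+\mu_2\le0\qquad\text{for }0<y\le m .
\label{eq:tangent}
\end{equation}
For $y<m$ we have $-u(y)=\mu_1+\int_y^mu'\,dx$. We also have
\begin{align}
u(y+z)-u(y)&=\int_y^{\min(y+z,m)}u'\,dx+u(\max(y+z,m))-u(m)\nonumber\\
&\le\int_y^{\min(y+z,m)}u'\,dx+u(m+z)-u(m),
\label{eq:split}
\end{align}
because $u$ is nondecreasing on $[m,\infty)$. Inserting these relations and (\ref{eq:tangent}) in Eq.~(\ref{eq:diff}) yields
\begin{equation}
r(y)u'(y)\le\int_y^m\big[r'(y)+\lambda\bar F(x-y)\big]u'(x)\,dx .
\label{eq:gronwall}
\end{equation}
The kernel is bounded and nonnegative. Gronwall's inequality, applied to the positive part of $u'$, gives $u'\le0$ on $(0,m)$, as required.

Inequality (\ref{eq:split}) is strict when $y+z\le L$. If storms can be small, (\ref{eq:gronwall}) is therefore strict, and $u'<0$ on $(0,m)$. Then $g'/h'$ decreases strictly on $(0,y^*)$.

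\emph{Converse.} Fix $\lambda$ and let the mean of the exponential depths tend to infinity. Then $\bar F\to1$ uniformly on $[0,L]$. The functions $h$ and $g$ converge uniformly to those of a climate with $z>L$, and the three-point inequality that defines convexity passes to the limit. In this climate Eq.~(\ref{eq:diff}) becomes
\[
rh'=-(r'+\lambda)h,\qquad rg'=\zeta'-(r'+\lambda)g ,
\]
whence
\begin{equation}
h\,\frac{g'}{h'}-g=\frac{|\zeta'|}{r'+\lambda}.
\end{equation}
For a convex function $g$ of $h>0$, the left side is nondecreasing in $h$, and hence nonincreasing in $y$. So $(r'+\lambda)/|\zeta'|$ is nondecreasing on $(0,y^*)$ for every $\lambda>0$. The limits $\lambda\to0$ and $\lambda\to\infty$ give (C). \hfill$\square$

\section{Optimality of the Set Points}
\label{app:B}

\subsection{Proof of Lemma 2}

\emph{Signs of $w$.} By Eq.~(\ref{eq:w}) and continuity, $w$ has zeros $x_-<x_+$ with $x_-\in(s-\epsilon^-,s)$ and $x_+\in(S,S+\epsilon^+)$. If the corresponding error vanishes, we take $x_-=s$ or $x_+=S$. By Lemma 1, $w$ is convex in $h$. Hence $w\le0$ on $[x_-,x_+]$. Outside this interval $w$ is nonnegative, nonincreasing on $[0,x_-]$ and nondecreasing on $[x_+,L]$. Moreover,
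\begin{equation}
c=\frac{\E g(s-\xi^-)-\E g(S+\xi^+)}{\E h(s-\xi^-)-\E h(S+\xi^+)}\ge0,\qquad a=w(L)+c\,h(L)\ge c\,h(L).
\label{eq:ac}
\end{equation}

If $\bar\zeta>0$, then $s-\xi^-<y^*$ with positive probability, so $c>0$ and $a>0$. Then $w=a-ch$ is strictly monotone on $[y^*,L]$, which forces $x_-<y^*$. A third zero would make $w$ vanish on all of $[x_-,x_+]$. If storms can be small, this contradicts strict convexity.

\emph{Averaging over the errors.} Let $\psi$ be bounded, supported in $[0,L]$, nonpositive to the left of $x_+$ and nonnegative to its right. Suppose that $\E\psi(S+\xi^+)=0$. We claim that
\begin{equation}
(b-S)\,\E\psi(b+\xi^+)\ge0\qquad\text{for all real }b .
\label{eq:cross}
\end{equation}
This is immediate if $\xi^+=0$. Otherwise, the log-concave density $p$ of $\xi^+$ satisfies \cite{karlin}
\[
p(x-b)\,p(x'-b')\ge p(x-b')\,p(x'-b)\qquad\text{for }x<x',\ b<b'.
\]
It follows that, for all $x$,
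\begin{equation}
(b-S)\,\psi(x)\big[p(x-b)\,p(x_+-S)-p(x-S)\,p(x_+-b)\big]\ge0 .
\label{eq:tp}
\end{equation}
Integrating over $x$ proves (\ref{eq:cross}), because $p(x_+-S)>0$. Consequently $b\mapsto\E\int_{-\infty}^{b+\xi^+}\psi\,dx$ is minimal at $b=S$. The mirror statement holds for $\xi^-$.

The choice $\psi=w1_{[S,L]}$, compared with $b=S-\epsilon^+$, gives $\E\int_S^{S+\xi^+}w\,dx\le0$. Likewise $\E\int_{s-\xi^-}^sw\,dx\le0$. Since $w\le0$ on $[s,S]$, we obtain $K\ge0$.

The choice $\psi=w1_{[x_-,L]}$ and its mirror image show that
\begin{equation}
W_+(b)=\E\int_0^{b+\xi^+}w1_{[x_-,L]}\,dx,\qquad
W_-(b)=\E\int_{b-\xi^-}^Lw1_{[0,x_+]}\,dx
\end{equation}
are minimal at $S$ and $s$, respectively.

\emph{Positivity of $\rho$.} Put $J=\int_{x_-}^{x_+}w\,dx$ and take $(s',S')\in\A$. If $s'\le x_+$ and $S'\ge x_-$, then $[w]_{s',S'}=W_-(s')+W_+(S')-J$. This case includes $(s,S)$ itself, so
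\begin{equation}
\rho(s',S')=\big(W_-(s')-W_-(s)\big)+\big(W_+(S')-W_+(S)\big)\ge0 .
\label{eq:rho}
\end{equation}
If $S'<x_-$, we use that $w$ is nonnegative and nonincreasing on $[0,x_-]$:
\begin{equation}
[w]_{s',S'}\ge\E\int_{s'-\xi^-}^{s'}w\,dx+W_+(S')\ge\E\int_{x_--\xi^-}^{x_-}w\,dx+W_+(S')=W_-(x_-)-J+W_+(S').
\end{equation}
Hence $\rho(s',S')\ge W_+(S')-W_+(S)\ge0$. The case $s'>x_+$ is symmetric.

\emph{Uniqueness.} Suppose that $x_\pm$ are the only zeros of $w$ and that $(s,S)$ is interior. For $\psi=w1_{[x_-,L]}$ and $b\ne S$ close to $S$, inequality (\ref{eq:cross}) is strict. This is clear if $\xi^+=0$. Otherwise (\ref{eq:tp}) is strict on $(b,S)$ when $b<S$, and on $(S+\epsilon^+,b+\epsilon^+)$ when $b>S$. Thus $S$ is the only minimizer of $W_+$, and similarly $s$ is the only minimizer of $W_-$. In each of the three cases above, $\rho>0$ unless $(s',S')=(s,S)$. \hfill$\square$

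\subsection{Proof of Theorem 1(a)}

Let the protocol have the rates $\Lambda$ and $v$. Equation~(\ref{eq:balance}) with $f=1$ gives
\begin{equation}
\E\sum_{i\le N_T}[h]_{s_i,S_i}=T+O(1).
\label{eq:time}
\end{equation}
Hence $\Lambda>0$, and the mean of $[h]_{s_i,S_i}$ per order tends to $1/\Lambda$. The mean gap $S_i-s_i$ tends to $d=v/\Lambda-\E\xi^--\E\xi^+$, which lies in $[0,L-\epsilon^--\epsilon^+]$.

Because $h$ decreases, the largest value of $[h]$ among orders with gap $\delta$ is $[h]_{\epsilon^-,\,\epsilon^-+\delta}$, which is concave in $\delta$. The smallest is $[h]_{L-\epsilon^+-\delta,\,L-\epsilon^+}$, which is convex in $\delta$. By Jensen's inequality, $1/\Lambda$ lies between these two values at $\delta=d$. In particular $d>0$ for a perfect operator. The function $s\mapsto[h]_{s,s+d}$ is continuous and strictly decreasing, so it takes the value $1/\Lambda$ exactly once. \hfill$\square$

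\subsection{Proof of Theorem 1(c)}

By Lemma 1, there is an exponential climate in which $g$ is not convex in $h$. Take a point $y_0$ at which $g$ lies above its convex envelope, and the supporting line of the envelope at that point. This gives constants $a,c$ and points $y_1<y_0<y_2$ such that
\[
w=g+a-ch\ge0,\qquad w(y_1)=w(y_2)=0,\qquad w(y_0)>0 .
\]
We have $c\ge0$ because $g$ and $h$ are monotone. If $c$ were zero, $g$ would be constant on $[y_1,y_2]$ and $w(y_0)$ would vanish. So $c>0$ and $a\ge c\,h(L)>0$.

Let $v_0=1/h(y_0)$. For a fixed rule $(s,S)$, Eq.~(\ref{eq:rates}) shows that $1/v$ is the average of $h$ over $[s,S]$, and that
\begin{equation}
\bar\zeta-(c-av_0)=a(v_0-v)+v\,\bar w ,
\label{eq:gap}
\end{equation}
where $\bar w$ is the average of $w$ over $[s,S]$. The right side extends continuously to $s=S$. On the compact set where $v\le v_0$, it could vanish only if $v=v_0$ and $\bar w=0$. But $v=v_0$ implies $y_0\in[s,S]$, and then $\bar w>0$. So the right side is at least some $\eta>0$ on this set.

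Now take two narrow rules containing $y_1$ and $y_2$. Their inputs are close to $1/h(y_1)<v_0$ and $1/h(y_2)>v_0$, and $\bar w$ is arbitrarily small for both. Choose between them at time zero, with probabilities that make the mean input equal to $v_0$. Averaging Eq.~(\ref{eq:gap}) shows that this lottery has mean stress below $c-av_0+\eta$. \hfill$\square$

\section{Probability of Failure}
\label{app:C}

We prove Theorem 2. Below, $C$ denotes constants independent of $T$ and of the protocol.

On $[x_-,L]$ we have $w\le w(L)=a-c\,h(L)$, so $g-ch=w-a<0$. Thus $\Gamma>0$ on $[s,S]$, and $\sigma>0$. Define
\begin{equation}
Q_t=\int_0^t\Gamma(y(t'))\,dt'+\sum_{i\le N_t}\nu(s_i,S_i).
\end{equation}
Then $M^2-Q$ is a martingale. The initial values and jumps of $M$ and $Q$ are bounded by $C$, since at most one storm and one order occur at any instant.

We use the martingale central limit theorem in the following form (\cite{ek}, Chapter 7, Theorem 1.4). For a family of such pairs $(M,Q)$ indexed by $T$, if $Q_{\theta T}/T\to\theta\sigma^2$ in probability for every $\theta\in[0,1]$, then $M_T/(\sigma\sqrt T)$ converges in law to a standard normal variable.

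\subsection{Fluctuations of Nearly Optimal Protocols}

We first show that this conclusion holds for any family of protocols with $\E R_T=o(T)$. By Lemma 2, the continuous function $[h]+\rho$ is bounded away from zero on $\A$. Equation~(\ref{eq:time}) then gives $\E N_T=O(T)$.

Apply Eq.~(\ref{eq:balance}) to $f=\Gamma-\sigma^2$, and center the terms that contain the errors. For $t\le T$,
\begin{equation}
Q_t-\sigma^2t=\sum_{i\le N_t}\Delta(s_i,S_i)+\widehat M_t+O(1),\qquad
\Delta=[G\Gamma]+\nu-\sigma^2[h],
\end{equation}
where $\widehat M$ is a martingale with $\E\widehat M_t^2=O(T)$. The function $\Delta$ is continuous on $\A$. By Eq.~(\ref{eq:sigma}) it vanishes at $(s,S)$, which is the only zero of $\rho$. For each $\delta>0$ there is therefore a constant $C_\delta$ with $|\Delta|\le\delta+C_\delta\rho$. It follows that
\[
\E|Q_t-\sigma^2t|\le\delta\,\E N_T+C_\delta\,\E R_T+O(\sqrt T).
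\]
Since $\delta$ is arbitrary, the left side is $o(T)$, and the central limit theorem applies.

\subsection{Lower Bound}

Take any family of protocols. In a season that does not fail, Eq.~(\ref{eq:key}) gives
\begin{equation}
R_T+M_T\le q\sigma\sqrt T+C .
\label{eq:success}
\end{equation}

If also $R_T>T^{3/4}$, then $M_T\le-T^{3/4}/2$ for large $T$. In such a season $N_T\le\Lambda T$, so $M_T$ coincides with the martingale stopped at order number $\lfloor\Lambda T\rfloor+1$. The stopped martingale has variance $O(T)$. By Chebyshev's inequality these seasons have probability $O(T^{-1/2})$.

For the other seasons, modify the protocol. When it is about to place the first order that would bring $R$ above $T^{3/4}$, cancel that order and follow the fixed rule $(s,S)$ from then on. The result is again a protocol, whose quantities we mark with a tilde. It has $\widetilde R_T\le T^{3/4}+C$, so $\widetilde M_T/(\sigma\sqrt T)$ is asymptotically standard normal. Also $\widetilde M_T=M_T$ whenever $R_T\le T^{3/4}$. From (\ref{eq:success}) and $R_T\ge0$,
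\begin{equation}
\PP(\text{no failure})\le\PP\big(\widetilde M_T\le q\sigma\sqrt T+C\big)+O(T^{-1/2}).
\end{equation}
The family was arbitrary. Hence the lower limit of the infimum in Eq.~(\ref{eq:risk}) is at least the Gaussian tail.

\subsection{The Revised Rule}

For a fixed rule near $(s,S)$, with rates $\Lambda'$ and $v'$, Eq.~(\ref{eq:balance}) with $f=1$ expresses $N_t-\Lambda't$ as a martingale plus a bounded term. The same holds for $V_t-(v'/\Lambda')N_t$. Therefore
\begin{equation}
\E(N_t-\Lambda't)^2+\E(V_t-v't)^2\le C(1+t),
\label{eq:var}
\end{equation}
uniformly in the rule and in the starting state. The rates (\ref{eq:revise}) thus differ from $(\Lambda,v)$ by $O_P(T^{-1/6})$, where $O_P$ denotes order in probability.

These rates determine the gap $S'-s'=v'/\Lambda'-\E\xi^--\E\xi^+$. At fixed gap, the derivative of $[h]_{s',S'}$ with respect to $s'$ is $\E h(S'+\xi^+)-\E h(s'-\xi^-)<0$. By the implicit function theorem, the set points are a $C^1$ function of the rates near $(\Lambda,v)$. The switch therefore takes place with probability tending to one.

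Applying (\ref{eq:var}) to the final period, conditionally on the past, gives
\begin{equation}
N_T=\Lambda T-T^{2/5}+O_P(T^{1/3}),\qquad V_T=vT-T^{2/5}+O_P(T^{1/3}).
\end{equation}
Both budgets are thus respected with probability tending to one.

The gradient of $\rho$ is $(-\E w(s'-\xi^-),\,\E w(S'+\xi^+))$. It is Lipschitz and vanishes at $(s,S)$, by Eq.~(\ref{eq:w}). Hence $\rho\le CT^{-1/4}$ at the revised set points. Only the first order of each period can differ from the set points in force, so
\[
\E R_T\le C+C\ell\,T^{-1/4}=O(T^{5/12}).
\]
Equation~(\ref{eq:key}) now gives $D_T-\bar\zeta T=M_T+O_P(T^{5/12})$, and $M_T/(\sigma\sqrt T)$ is asymptotically standard normal by the first subsection. The failure probability of the revised rule therefore tends to the Gaussian tail in Eq.~(\ref{eq:risk}). \hfill$\square$

\end{document}
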